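\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Fact}[Theorem]{Fact}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Counterexample}[Theorem]{Counterexample}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathcal Q}
\newcommand{\G}{\mathcal G}
\newcommand{\C}{\mathcal C}
\newcommand{\K}{\mathcal K}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\bdp}{\operatorname{bd}^+}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\dir}{\operatorname{dir}}
\newcommand{\im}{\operatorname{Im}}

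\begin{document}
\title{\bf The Complexity of Verifying the Constant-Rank Constraint Qualification for Affine Second-Order Cone Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\small\noindent{\bf Abstract.}
For one affine second-order cone constraint, Chieu, Trang and Yen [arXiv:2604.00365] found an easily verifiable characterization of the constant rank constraint qualification (CRCQ) and proved that CRCQ is equivalent to metric subregularity. We determine how far such a test can be extended to several cones, with CRCQ defined by the natural reduction. Deciding CRCQ at a given rational feasible point of a rational affine system is complete for the universal theory of the reals. It remains hard when all cones are three-dimensional and a Slater point is supplied, so that metric subregularity holds everywhere. It is also hard for a single linear matrix inequality, reduced by a Schur complement. For $k$ second-order cones of arbitrary dimensions, with linear inequalities counted as cones, we decide CRCQ in time $N^{O(k)}$, where $N$ is the input length. Under the exponential time hypothesis, this exponent is optimal up to a constant factor. We also show that the set of feasible points where CRCQ fails can be homeomorphic to any compact semialgebraic set.}
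\end{quote}

\section{Introduction}

Janin's constant rank constraint qualification (CRCQ) \cite{J84} asks that every family of active constraint gradients keep its rank near the point under study. In nonlinear programming it yields sensitivity results, as well as second-order necessary conditions that hold for every multiplier \cite{AES10,J84}. For affine constraints there is nothing to verify, because the gradients are constant.

Andreani, Haeser, Mito, Ram\'irez and Silveira \cite{AHMRS23} carried CRCQ over to second-order cone and semidefinite programs, and reducible cones were treated in \cite{AHMR}. Their condition has two parts. The facial constant rank (FCR) property imposes one rank condition for each face of the reduced cone. In addition, a linear image $H(\bar x)$ of the normal cone must be closed. For affine constraints, only the second part was initially thought to be a restriction.

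Chieu, Trang and Yen \cite{CTY26} discovered that the FCR property can fail for an affine constraint too. For a single constraint $Ax+b\in\Q_m$, they reduced CRCQ to a list of six elementary cases \cite[Theorem 4.4]{CTY26}. From this list they deduced that CRCQ is equivalent to the metric subregularity constraint qualification (MSCQ) \cite[Theorem 5.1]{CTY26}. They asked whether their results extend to other linear conic settings, including semidefinite programs.

Most second-order cone programs involve several cones. A small example (Counterexample~\ref{ce}) shows that the equivalence with MSCQ is then lost. This leaves open whether CRCQ itself remains easy to verify. The question matters even under the Slater condition, since the second-order conclusions of CRCQ are stronger than those of the Robinson constraint qualification \cite{AHMRS23}.

We answer this question with matching lower and upper bounds. In the first three statements below, the data and the point are rational.
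\begin{itemize}
\item Deciding CRCQ for affine second-order cone constraints is $\forall\R$-complete (Theorems~\ref{hard} and~\ref{upper}). Hardness holds for three-dimensional cones, with a known Slater point and with only one cone away from its vertex. It cannot be avoided by allowing other reduction mappings: whenever one of our instances violates CRCQ, it does so for every reduction.
\item With $k$ cones of arbitrary dimensions and input length $N$, CRCQ can be decided in time $N^{O(k)}$ (Theorem~\ref{upper}). Here each linear inequality counts as a cone. Under the exponential time hypothesis, the exponent must grow linearly in $k$ (Theorem~\ref{eth}).
\item For semidefinite constraints, reduced by a Schur complement, one cone already suffices for $\forall\R$-hardness (Corollary~\ref{lmi}).
\item With three second-order cones, sign constraints and a Slater point, the set where CRCQ fails can have the topology of any compact semialgebraic set (Proposition~\ref{univ}).
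\end{itemize}
Thus an efficient test, like that of \cite{CTY26}, exists for each fixed number of second-order cones. There is none for an unrestricted number unless $\mathrm P=\exists\R$.

We know of no earlier complexity classification of the conic CRCQ. Linear dependence among subfamilies of finitely many vectors is a classical source of NP-hardness \cite{Kh95}. The stronger hardness found here comes from the continuum of extreme rays of a second-order cone. Our construction arranges that the counterexample of \cite{CTY26} appears on some face exactly when a system of distance equations is solvable. It uses the decomposition of the stress function of multidimensional scaling into a convex quadratic minus a sum of norms \cite{dL77}, together with Schaefer's theorem on linkages \cite{Sch13}. The algorithm combines a new characterization of the FCR property with Pataki's closedness criterion \cite{Pat07} and with the method of Grigoriev and Pasechnik \cite{GP05} for few quadratic equations, a subject initiated by Barvinok \cite{Bar93}.

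Section 2 fixes notation and states the results that we quote. Section 3 characterizes both parts of CRCQ for several cones and examines the set where CRCQ fails. The lower bounds are proved in Section 4 and the upper bounds in Section 5. Section 6 closes with some remaining questions.

\section{Preliminaries}

We mostly keep the notation of \cite{CTY26}. The transpose of a matrix $A$ is $A^*$, and the polar of a cone $\C$ is $\C^*$. For $v=(v_0,v_r)\in\R\times\R^{m-1}$, put $\widetilde v:=(-v_0,v_r)$ and $[v]:=\|v_r\|^2-v_0^2$. The second-order cone is
\[
\Q_m:=\{v\in\R^m\mid v_0\ge\|v_r\|\}.
\]
In particular $\Q_1=\R_+$. We write $\bdp(\Q_m)$ for the boundary without the origin, and $e:=(1,0,\dots,0)$. The faces of $\Q_m$ are $\{0\}$, the rays through points of $\bdp(\Q_m)$, and $\Q_m$. Hence $[v]=0$ exactly when $v$ lies in the span of a proper face. At $v\in\bdp(\Q_m)$ the normal cone is $\R_+\widetilde v$. The faces of a product of cones are the products of faces.

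We study the system
\begin{equation}\label{sys}
g_i(x):=A_ix+b_i\in\Q_{m_i},\qquad i=1,\dots,k,
\end{equation}
where $x\in\R^n$. We abbreviate it as $g(x)\in\K$ and denote its feasible set by $\Omega$.

A {\it reduction} of a closed convex cone $\K$ at $\bar v\in\K$ consists of a pointed closed convex cone $\C$ and a $C^2$ mapping $\Xi$ such that $\Xi(\bar v)=0$, $\nabla\Xi(\bar v)$ is surjective, and $\K$ agrees with $\Xi^{-1}(\C)$ near $\bar v$ \cite[Definition 3.135]{BS00}. Given $\bar x\in\Omega$ and a reduction at $g(\bar x)$, put
\[
\G:=\Xi\circ g,\qquad E_F(x):=\nabla\G(x)^*(F^\perp),\qquad H(\bar x):=\nabla g(\bar x)^*\big[N_\K(g(\bar x))\big].
\]
The following definitions are those of \cite{AHMR,AHMRS23}.
\begin{itemize}
\item The {\it FCR property} holds at $\bar x$ if there is a neighborhood of $\bar x$ on which $\dim E_F(x)$ is constant for each face $F$ of $\C$.
\item {\it CRCQ} holds at $\bar x$ if the FCR property holds there and $H(\bar x)$ is closed.
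\end{itemize}
MSCQ at $\bar x$ means that $\operatorname{dist}(x,\Omega)$ is bounded by a multiple of $\operatorname{dist}(g(x),\K)$ near $\bar x$. A {\it Slater point} is a point $x$ with $g(x)\in\inte(\K)$. If an affine system has one, the Robinson constraint qualification holds at every feasible point $\bar x$. Then MSCQ holds and $H(\bar x)=N_\Omega(\bar x)$ is closed \cite[Chapter 2]{BS00}, so CRCQ coincides with the FCR property.

Unless we say otherwise, we use the {\it natural reduction} of \eqref{sys}, as in \cite{AHMRS23,CTY26}. Let
\[
I_0:=\{i\mid g_i(\bar x)=0\},\qquad I_B:=\{i\mid g_i(\bar x)\in\bdp(\Q_{m_i})\},\qquad I:=I_0\cup I_B.
\]
Constraints outside $I$ are called {\it inactive}. Then $\G=(\G_i)_{i\in I}$ and $\C=\prod_{i\in I}\C_i$, where
\[
\G_i=g_i,\quad \C_i=\Q_{m_i}\quad(i\in I_0),\qquad\quad
\G_i(x)=g_i(x)_0-\|g_i(x)_r\|,\quad \C_i=\R_+\quad(i\in I_B).
\]
The mapping $\G$ is smooth on the open set $U_0:=\{x\mid g_i(x)_r\ne0\text{ for all }i\in I_B\}$. With $M:=\nabla\G(\bar x)$ we have
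\begin{equation}\label{H}
H(\bar x)=-M^*\C,\qquad \operatorname{cl}H(\bar x)=\{d\mid Md\in\C\}^*.
\end{equation}

Let $\dir(v,\C):=\{u\mid v+tu\in\C\text{ for some }t>0\}$. Its closure is the tangent cone $T_\C(v)$. Second-order cones, and hence their products, are nice in the sense of \cite{Pat07}. So the following criterion applies.

\begin{Fact}[{\cite[Theorem 1.1]{Pat07}}]\label{pataki}
Let $\bar v\in\ri(\im(M)\cap\C)$. Then $M^*\C$ is closed if and only if $\im(M)$ does not meet $T_\C(\bar v)\setminus\dir(\bar v,\C)$.
\end{Fact}

All complexity statements refer to the Turing model. The input consists of rational $A_i$, $b_i$ and a rational point $\bar x\in\Omega$, of total bit length $N$. The class $\exists\R$ consists of the problems that reduce in polynomial time to deciding existential first-order sentences over the real field, and $\forall\R$ consists of their complements. One has $\mathrm{coNP}\subset\forall\R\subset\mathrm{PSPACE}$; see \cite{SCM24}. The exponential time hypothesis (ETH) states that, for some $\gamma>0$, 3-SAT with $\nu$ variables cannot be decided in time $O(2^{\gamma\nu})$.

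\begin{Fact}[\cite{Sch13}]\label{link}
It is $\exists\R$-complete to decide whether the vertices of a graph can be mapped to points of $\R^2$, not necessarily distinct, so that adjacent vertices are at distance one.
\end{Fact}

The next fact combines the sparsification lemma \cite{IPZ01} with the standard reduction of 3-SAT to Subset Sum \cite[Section 34.5.5]{CLRS}.

\begin{Fact}\label{subset}
Under ETH there is $\gamma>0$ such that Subset Sum, for $\nu$ positive integers and a target with at most $\nu$ decimal digits each, cannot be decided in time $O(2^{\gamma\nu})$.
\end{Fact}

\begin{Fact}[{\cite[Part I, Theorems 1.1 and 1.2]{Ren92}}]\label{ren}
Consider first-order formulas over the reals with integer coefficients.
\begin{itemize}
\item[$(i)$] Fix the number of polynomials and the number $\omega$ of quantifier blocks. A prenex sentence with blocks of sizes $n_1,\dots,n_\omega$, degrees at most $D\ge2$ and coefficients of bit length at most $\beta\ge2$ can be decided in time $\beta^{O(1)}D^{O(n_1\cdots n_\omega)}$.
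\item[$(ii)$] An existential formula of length $N$, with bounded degrees and one free variable, is equivalent to a quantifier-free formula whose coefficients have bit length $2^{N^{O(1)}}$.
\end{itemize}
\end{Fact}

\section{Characterization of CRCQ for Several Affine Second-Order Cone Constraints}

For one cone, CRCQ is equivalent to MSCQ, and it therefore persists at nearby feasible points. One additional linear inequality destroys both properties.

\begin{Counterexample}\label{ce}
Consider the constraints $x=(x_0,x_1,x_2)\in\Q_3$ and $x_0-x_1\in\Q_1$. Since $e$ is a Slater point, MSCQ holds at every feasible point. At the origin $\G$ is linear, so CRCQ holds. At $(t,t,0)$ with $t>0$, the components of $\G$ are $x_0-\|(x_1,x_2)\|$ and $x_0-x_1$. Near this point their gradients coincide if $x_2=0$ and are independent otherwise. Hence CRCQ fails at $(t,t,0)$ for every $t>0$.
\end{Counterexample}

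We need a description of the FCR property that does not mention faces or ranks. Call $v,w\in\R^m$ {\it facially orthogonal} if $v\in\spn(F)$ and $w\in F^\perp$ for some face $F$ of $\Q_m$. By the list of faces, this means that
\begin{equation}\label{fo}
w=0\qquad\text{or}\qquad [v]=\la v,w\ra=0.
\end{equation}
For $m=1$ it says that $w=0$ or $v=0$.

\begin{Theorem}\label{fcr}
Let $\bar x$ be a feasible point of \eqref{sys}. The FCR property fails at $\bar x$ if and only if, for every $\varepsilon>0$, there are $x,x'\in U_0$ with $\|x-\bar x\|^2+\|x'-\bar x\|^2\le\varepsilon$, vectors $d$ and $w=(w_i)_{i\in I}$, and an index $j\in I_B$ such that:
\begin{itemize}
\item[$(i)$] $\nabla\G(x')^*w=0$;
\item[$(ii)$] $\nabla\G_i(x)d$ and $w_i$ are facially orthogonal for every $i\in I\setminus\{j\}$;
\item[$(iii)$] $\nabla\G_j(x)d=w_j=1$.
\end{itemize}
\end{Theorem}

\begin{proof}
Let $U\subset U_0$ be a neighborhood of $\bar x$, and let $F=\prod_{i\in I}F_i$ be a face of $\C$. If $F_j=\R_+$ for all $j\in I_B$, then $E_F(x)$ does not depend on $x$. Every other face is reached from such a face by replacing factors $F_j=\R_+$, $j\in I_B$, with $\{0\}$, one at a time. Each replacement adds the gradient $\nabla\G_j(x)$ to the generators of $E_F(x)$. Therefore all the functions $\dim E_F$ are constant on $U$ if and only if, for every $j\in I_B$ and every face $F$ with $F_j=\R_+$, the inclusion
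\begin{equation}\label{incl}
\nabla\G_j(x)\in E_F(x)
\end{equation}
holds either everywhere or nowhere on $U$.

The inclusion \eqref{incl} holds at $x'$ exactly when some $w$ satisfies $(i)$, $w_j=1$, and $w_i\in F_i^\perp$ for $i\ne j$. It fails at $x$ exactly when some $d\in E_F(x)^\perp$ satisfies $\nabla\G_j(x)d=1$. Finally, $d\in E_F(x)^\perp$ means that $\nabla\G_i(x)d\in\spn(F_i)$ for $i\ne j$. Condition $(ii)$ says precisely that faces $F_i$ compatible with both $d$ and $w$ exist.
\end{proof}

For one cone with $g(\bar x)\in\bdp(\Q_m)$, the three conditions amount to $\nabla\G(x')=0\ne\nabla\G(x)$, and we recover \cite[Theorem 3.2]{CTY26}. We next put Fact~\ref{pataki} in a similar form. Write $M_i:=\nabla\G_i(\bar x)$.

\begin{Theorem}\label{closed}
Let $\bar x$ be a feasible point of \eqref{sys}. The set $H(\bar x)$ is not closed if and only if, for every $\varepsilon>0$, there are $d,u\in\R^n$ and $w\in\C$ with $\|M^*w\|^2\le\varepsilon$ such that, with $v:=Md$, each $i\in I$ satisfies one of the conditions
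\begin{itemize}
\item[$(a)$] $v_i=0$, \ $M_iu\in\C_i$, \ $w_i-e\in\C_i$;
\item[$(b)$] $v_i\in\bdp(\C_i)$, \ $\la\widetilde v_i,M_iu\ra\le0$, \ $(w_i)_0\ge1$;
\item[$(c)$] $v_i\in\inte(\C_i)$;
\end{itemize}
and some index $j$ satisfying $(b)$ has $\la\widetilde v_j,M_ju\ra=0<[M_ju]$.
\end{Theorem}

\begin{proof}
For $v\in\C$, both $T_\C(v)$ and $\dir(v,\C)$ are products over $I$. Their $i$th factors can differ only if $v_i\in\bdp(\C_i)$, and only in vectors $h$ with $\la\widetilde v_i,h\ra=0$. For such $h$, the Cauchy--Schwarz inequality gives $[h]\ge0$, with equality exactly when $h\in\R v_i$. Also $[v_i+th]=t^2[h]$. So $h\notin\dir(v_i,\C_i)$ if and only if $[h]>0$. The conditions on $u$ in the theorem therefore say that
\begin{equation}\label{front}
Mu\in T_\C(v)\setminus\dir(v,\C).
\end{equation}
Fix $\bar v=M\bar d\in\ri(\im(M)\cap\C)$. The minimal face $\bar F$ of $\C$ containing $\bar v$ contains all of $\im(M)\cap\C$.

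Suppose that $H(\bar x)$ is not closed. Take $d=\bar d$, and use Fact~\ref{pataki} to choose $u$ with \eqref{front}. Let $c_i$ be $e$, $-\widetilde v_i/(v_i)_0$ or $0$, according as $v_i$ is zero, a nonzero boundary point or an interior point. Then $c\in\C\cap\bar F^\perp$, so $M^*c$ is orthogonal to every $d'$ with $Md'\in\C$. By \eqref{H}, there is $w'\in\C$ with $\|M^*(c+w')\|^2\le\varepsilon$. The vector $w:=c+w'$ has the required properties.

Conversely, let $d,u,w$ be as in the statement. For each $i$ we have
\[
0\le\la w_i,\bar v_i\ra\le\la w,\bar v\ra\le\sqrt\varepsilon\,\|\bar d\|.
\]
If $v_i=0\ne\bar v_i$, then $\la w_i,\bar v_i\ra\ge(\bar v_i)_0>0$. If $v_i\in\bdp(\C_i)$ and $\bar v_i\in\inte(\C_i)$, then $\la w_i,\bar v_i\ra\ge(\bar v_i)_0-\|(\bar v_i)_r\|>0$. For small $\varepsilon$ neither case can occur. Since $v\in\bar F$, it follows that $v\in\ri(\bar F)$. Hence \eqref{front} also holds with $\bar v$ in place of $v$, and $H(\bar x)$ is not closed by Fact~\ref{pataki}.
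\end{proof}

For one cone with a Slater point, CRCQ holds at every feasible point. For several cones, its failure set can be arbitrarily complicated.

\begin{Proposition}\label{univ}
Let $S$ be a nonempty compact semialgebraic set. There is a system \eqref{sys} with a Slater point, consisting of three second-order cone constraints and sign constraints, such that the set of feasible points where CRCQ fails is homeomorphic to $S$.
\end{Proposition}

\begin{proof}
Triangulate $S$ \cite[Theorem 9.2.1]{BCR98} and take the barycentric subdivision. We obtain a simplicial complex on vertices $1,\dots,p$ whose simplices are the cliques of its graph. Let $P$ be the adjacency matrix of the complementary graph. Since $\|P\|<p$, there is a matrix $B$ with $B^*B=\mathrm{Id}+P/p$. The set
\[
S':=\{z\in\R^p_+\mid\|z\|=\|Bz\|=1\}
\]
consists of the nonnegative unit vectors supported on cliques. By radial projection it is homeomorphic to $S$. In the variables $(z,t_1,t_2)$, impose $z\ge0$ and
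\begin{equation}\label{three}
t_1\ge\|z\|,\qquad t_2\ge\|Bz\|,\qquad h:=\|z\|^2+\|Bz\|^2-\ell\le0,
\end{equation}
where $\ell:=2t_1+2t_2-2$. The third constraint is written as $(\ell+1,\ell-1,2z,2Bz)\in\Q_{2p+2}$, and this vector is never zero. Any $z>0$ with large $t_1,t_2$ gives a Slater point. Where $h=0$, the gradient $\nabla\G_3$ is a negative multiple of $\nabla h$.

{\it Case 1: some constraint in \eqref{three} is inactive at the feasible point $\bar x$.} Let $\nabla\G(x')^*w=0$ with $x'$ near $\bar x$. The components of this equation along $t_1$ and $t_2$ read
\[
(w_i)_0+w_3\,\frac{\partial\G_3}{\partial t_i}(x')=0,\qquad i=1,2,
\]
where terms of inactive constraints are omitted. When present, the partial derivatives are positive. Hence those of $(w_1)_0$, $(w_2)_0$, $w_3$ that occur all vanish. So $w_j=0$ for every $j\in I_B$, and CRCQ holds by Theorem~\ref{fcr}.

{\it Case 2: all constraints in \eqref{three} are active.} Then $h=(t_1-1)^2+(t_2-1)^2=0$. The points in question are thus the points $(z,1,1)$ with $z\in S'$. Consider the nearby point $((1+\tau)z,\rho,\rho)$ with $2\rho=1+(1+\tau)^2$. There $h=0$ and
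\[
\nabla h+2\nabla\G_1+2\nabla\G_2=\big(2\tau(z+B^*Bz),\,0,\,0\big).
\]
The gradients of $\G_1,\G_2,\G_3$ therefore have rank two for $\tau=0$ and rank three for small $\tau\ne0$. So the FCR property fails.

The failure set is consequently $S'\times\{(1,1)\}$.
\end{proof}

\section{Lower Bounds for Verifying CRCQ}

All instances in this section have the form
\begin{equation}\label{model}
A_ix\in\Q_{m_i}\quad(i=1,\dots,p),\qquad\big(1-s(x),\,1+s(x),\,2y(x)\big)\in\Q_3,
\end{equation}
with linear functionals $s,y$ and with $\bar x=0$. The last constraint is equivalent to $s(x)+y(x)^2\le0$, and it is the only one that is not at the vertex. On the kernel of $s$ it becomes $(1,1,2y)\in\Q_3$, which is the tangency behind \cite[Counterexample 3.1]{CTY26}. Put
\[
Z:=\{d\in\R^n\mid[A_id]=0\text{ for }i=1,\dots,p\}.
\]

\begin{Lemma}\label{key}
Assume that for each $i\le p$ there is $d^i\in\R^n$ such that
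\begin{equation}\label{private}
A_ld^i=0\ \text{ for all }l\in\{1,\dots,p\}\setminus\{i\},\qquad y(d^i)=0,\qquad s(d^i)\ne0.
\end{equation}
\begin{itemize}
\item[$(i)$] Suppose that for some $\delta>0$ we have $|s(d)|\ge\delta$ whenever $d\in Z$ and $y(d)=1$. Then \eqref{model} has the FCR property at $0$.
\item[$(ii)$] Suppose that some $\bar d$ satisfies $y(\bar d)=1$, $s(\bar d)=0$ and $A_i\bar d\in\bdp(\Q_{m_i})$ for all $i\le p$, and that $s\ge0$ on a neighborhood of $\bar d$ in $Z$. Then the FCR property fails at $0$ for every reduction of $\K$ at $g(0)$.
\end{itemize}
\end{Lemma}

\begin{proof}
$(i)$ The last component of $\G$ is $\phi=1-s-\sqrt{(1+s)^2+4y^2}$. As a function of $(s,y)$, it has gradient $(-2,0)$ at the origin. So on some neighborhood $U$ of $0$, the derivative of $\phi$ at $x$ is a nonzero multiple of the functional $s+\theta(x)y$, where $|\theta(x)|<\delta$.

Fix faces $F_i$ of $\Q_{m_i}$ and let
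\[
V:=\{d\mid A_id\in\spn(F_i)\text{ for }i=1,\dots,p\}.
\]
Depending on the last factor of the face $F$, the space $E_F(x)^\perp$ is
\begin{equation}\label{spaces}
V\qquad\text{or}\qquad V\cap\ker\big(s+\theta(x)y\big).
\end{equation}
It suffices to show that if $s+\theta(x)y$ vanishes on $V$ for one $x\in U$, then both $s$ and $y$ vanish on $V$.

Take such an $x$. If $F_i=\Q_{m_i}$ for some $i$, then $d^i\in V$, although $s+\theta(x)y$ does not vanish at $d^i$. So all $F_i$ are proper faces, and $V\subset Z$. A vector $d\in V$ with $y(d)=1$ would then satisfy $\delta\le|s(d)|=|\theta(x)|<\delta$. Hence $y$ vanishes on $V$, and so does $s$.

$(ii)$ Let $(\Xi,\C)$ be any reduction, and put $T:=T_\K(g(0))$. The cone $T$ is the product of $\Q_{m_1},\dots,\Q_{m_p}$ and a half-space. The last block of $\nabla g(0)\bar d$ is $(0,0,2)$, which lies on the boundary of that half-space. Hence $\nabla g(0)\bar d\in T$, and the normal cone to $T$ at this point has dimension $p+1$.

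Since $\nabla\Xi$ is surjective near $g(0)$, we have \cite[Exercise 6.7]{RW98}
\begin{equation}\label{chain}
T=\nabla\Xi(g(0))^{-1}(\C),\qquad N_\K(v)=\nabla\Xi(v)^*N_\C(\Xi(v))\quad\text{for $v\in\K$ near $g(0)$}.
\end{equation}
By the first identity, $c:=\nabla\G(0)\bar d$ belongs to $\C$ and $\dim N_\C(c)=p+1$. Let $F$ be the face of $\C$ with $c\in\ri(F)$, and let $\Pi$ be the orthogonal projector onto $F^\perp$.

Suppose that the FCR property holds. Then $\Pi\circ\G$ has constant rank near $0$. Its zero set is locally a manifold with tangent space $\ker(\Pi\nabla\G(0))$, which contains $\bar d$. So there is a curve $x(\tau)=\tau\bar d+o(\tau)$ with $\G(x(\tau))\in\spn(F)$. Because $\G(x(\tau))/\tau\to c$, we have $\G(x(\tau))\in\ri(F)$ for small $\tau>0$. In particular, $x(\tau)$ is feasible. The normal cone to $\C$ is constant on $\ri(F)$, so \eqref{chain} gives
\begin{equation}\label{dimN}
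\dim N_\K\big(g(x(\tau))\big)=\dim N_T\big(\nabla g(0)\bar d\big).
\end{equation}
The right-hand side is $p+1$. All $p+1$ blocks of $g(x(\tau))$ are nonzero, so each contributes at most one to the left-hand side. Each block must therefore be a boundary point. Thus $x(\tau)/\tau\in Z$, which gives $s(x(\tau))\ge0$ for small $\tau>0$. Since $y(x(\tau))>0$, this contradicts the constraint $s+y^2\le0$.
\end{proof}

We now encode distance equations. Given rational matrices $B_i$ and vectors $c_i$, with $q\ge1$, let
\begin{equation}\label{S}
S:=\{z\mid\|B_iz+c_i\|=1\text{ for }i=1,\dots,q\}.
\end{equation}
Introduce a scalar variable $y$, and put $Y_i:=B_iz+yc_i$. Partition the coordinates of $(Y_1,\dots,Y_q)$ in any way into subvectors $Y^1,\dots,Y^h$. In the variables $x=(z,y,t,u)$, with $t\in\R^q$ and $u\in\R^h$, consider
\begin{equation}\label{stress}
\begin{aligned}
&(t_i,\,Y_i)\in\Q&&(i=1,\dots,q),\\
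&(u_l+y,\,u_l-y,\,2Y^l)\in\Q&&(l=1,\dots,h),\\
&(1-s,\,1+s,\,2y)\in\Q_3,\qquad&&s:=\sum_{l=1}^hu_l-2\sum_{i=1}^qt_i+qy.
\end{aligned}
\end{equation}
Here $\Q$ stands for the second-order cone of the appropriate dimension.

\begin{Proposition}\label{red}
System \eqref{stress} has a rational Slater point computable in polynomial time. If $S=\emptyset$, then CRCQ holds at $0$. If $S\ne\emptyset$, then CRCQ fails at $0$ for every reduction.
\end{Proposition}

\begin{proof}
Note that $[(u_l+y,u_l-y,2Y^l)]=4(\|Y^l\|^2-u_ly)$. Take $z=0$, $y=1$, $u_l=1+\|Y^l\|^2$ and $t_i=1+h+\|c_i\|^2$. The first $q+h$ constraints hold strictly, and $s\le h-q-2qh\le-2$. So this is a Slater point, and only the FCR property is at issue.

Each variable $t_i$ or $u_l$ occurs in exactly one of the first $q+h$ constraints and has a nonzero coefficient in $s$. The corresponding coordinate vectors therefore satisfy \eqref{private}. At a point of $Z$ with $y>0$, we have $t_i^2=\|Y_i\|^2$ and $u_ly=\|Y^l\|^2$. Consequently,
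\begin{equation}\label{sos}
s=\frac1y\sum_{i=1}^q(t_i-y)^2\ \ge\ \frac1y\sum_{i=1}^q\big(\|Y_i\|-y\big)^2\ \ge\ 0.
\end{equation}

{\it Case 1: $S=\emptyset$.} For $y=1$, the vector $(Y_1,\dots,Y_q)$ ranges over an affine subspace. On this subspace $\sum_i(\|Y_i\|-1)^2$ is positive, continuous and coercive, so it has a positive minimum. Lemma~\ref{key}$(i)$ applies by \eqref{sos}.

{\it Case 2: there is $z\in S$.} Complete $z$ to a vector $\bar d$ by setting $y=1$, $t_i=1$ and $u_l=\|Y^l\|^2$. The first $q+h$ blocks at $\bar d$ are nonzero boundary points. By \eqref{sos}, $s(\bar d)=0$ and $s\ge0$ on $Z$ near $\bar d$. Lemma~\ref{key}$(ii)$ applies.
\end{proof}

\begin{Theorem}\label{hard}
Deciding whether CRCQ holds at a given feasible point of \eqref{sys} is $\forall\R$-hard. This remains true if every cone is $\Q_3$, $|I_B|=1$, and a Slater point is part of the input. On the same class of instances, it is $\forall\R$-hard to decide whether CRCQ holds for at least one reduction.
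\end{Theorem}

\begin{proof}
Given a graph with $q\ge1$ edges, introduce a variable $z_a\in\R^2$ for each vertex $a$. Let \eqref{S} consist of the equations $\|z_a-z_b\|=1$ for the edges $ab$. Let each $Y^l$ be a single coordinate. Then \eqref{stress} has $3q+1$ cones, all equal to $\Q_3$. Both assertions follow from Fact~\ref{link} and Proposition~\ref{red}.
\end{proof}

These instances can be merged into one linear matrix inequality. The semidefinite cone has many more faces than a product of small cones, but the new faces impose no new conditions. We consider matrices near one whose only nonzero entry is a diagonal entry equal to $1$. Taking the Schur complement with respect to that entry reduces the positive semidefinite cone $\mathbb S^m_+$ to $\mathbb S^{m-1}_+$.

\begin{Corollary}\label{lmi}
It is $\forall\R$-hard to decide CRCQ at $0$ for a single rational affine constraint $\widehat g(x)\in\mathbb S_+^m$ with the Schur complement reduction, even if $\widehat g(0)$ is a diagonal matrix of rank one and a Slater point is given. The same holds for deciding whether some reduction satisfies CRCQ.
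\end{Corollary}

\begin{proof}
The linear isomorphism
\[
\Lambda(v):=\frac12\begin{pmatrix}v_0+v_1&v_2\\ v_2&v_0-v_1\end{pmatrix}
\]
maps $\Q_3$ onto $\mathbb S^2_+$. Write an instance from Theorem~\ref{hard} in the form \eqref{model}, and put
\[
\widehat g(x):=\operatorname{diag}\left(\Lambda(A_1x),\dots,\Lambda(A_px),\begin{pmatrix}1&y\\ y&-s\end{pmatrix}\right).
\]
The feasible set and the Slater point are unchanged. It suffices to verify both parts of Lemma~\ref{key} for $\widehat g$.

The Schur complement is $\G(x)=\operatorname{diag}(\Lambda(A_1x),\dots,\Lambda(A_px),-s-y^2)$. The span of a face of the semidefinite cone consists of the symmetric matrices whose image lies in a given subspace $W$. A block diagonal matrix has its image in $W$ exactly when each block has its image in the intersection of $W$ with the coordinate subspace of that block. So every space $E_F(x)^\perp$ again has the form \eqref{spaces}, now with $\theta(x)=2y(x)$. Part $(i)$ follows as before.

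The derivation of \eqref{dimN} in part $(ii)$ is valid for $\K=\mathbb S^{2p+2}_+$. The normal cone at a positive semidefinite matrix of corank $\kappa$ has dimension $\kappa(\kappa+1)/2$. The cone $T$ consists of the matrices that become positive semidefinite when the row and column of the nonzero entry of $\widehat g(0)$ are deleted. For $\nabla\widehat g(0)\bar d$, the remaining submatrix has corank $p+1$. So \eqref{dimN} shows that $\widehat g(x(\tau))$ has corank $p+1$. Its $p+1$ diagonal blocks are nonzero, so each is singular. Thus $x(\tau)\in Z$, and we reach the same contradiction.
\end{proof}

We next fix the number of cones and allow their dimensions to grow. The first step of the proof is the usual splitting of an instance into lists, as in the lower bound for $k$-SUM in \cite{PW10}.

\begin{Theorem}\label{eth}
Assume ETH. There is $c>0$ such that, for every sufficiently large $k$, no algorithm decides CRCQ for systems \eqref{sys} with $k$ cones in time $O(N^{ck})$. This remains true if $|I_B|=1$ and a Slater point is given.
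\end{Theorem}

\begin{proof}
Fix $k\ge7$ and put $\kappa:=\lfloor(k-5)/2\rfloor$, so that $\kappa\ge k/8$. Take a Subset Sum instance as in Fact~\ref{subset}, with target $\sigma$. Split its $\nu$ numbers into $\kappa$ groups of size at most $\lceil\nu/\kappa\rceil$. With $P:=2^{\lceil\nu/\kappa\rceil}$, list the subset sums of group $j$ as $f_j(1),\dots,f_j(P)$, allowing repetitions.

Let $z$ consist of real variables $\zeta_{ja}$, $\mu_j$ and $\omega$, where $1\le j\le\kappa$ and $1\le a\le P$. Put $R:=\kappa(1+P^2)$ and consider the $2\kappa+3$ quadratic equations
\begin{equation}\label{quad}
\begin{gathered}
\sum_a\zeta_{ja}^2=1,\qquad\sum_aa\,\zeta_{ja}^2=\mu_j\qquad(j=1,\dots,\kappa),\\
\sum_j\Big(\sum_aa^2\zeta_{ja}^2-\mu_j^2\Big)=0,\qquad\sum_{j,a}f_j(a)\,\zeta_{ja}^2=\sigma,\qquad\|z\|^2=R.
\end{gathered}
\end{equation}
The first line makes $(\zeta_{ja}^2)_a$ a probability distribution with mean $\mu_j$. The next equation forces all variances to vanish, so each distribution selects one entry of its list. The following equation says that the selected entries sum to $\sigma$. The last can then be satisfied by the choice of $\omega$. Hence \eqref{quad} is solvable exactly when the Subset Sum instance is.

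We bring \eqref{quad} into the form \eqref{S}. Write its first $2\kappa+2$ equations as $\psi_i(z)=0$, and let $\psi_{2\kappa+3}:=0$. For positive integers $\lambda$ and $\rho$, the system is equivalent to
\[
2\psi_i(z)+\lambda(\|z\|^2-R)+\rho^2=\rho^2,\qquad i=1,\dots,2\kappa+3.
\]
Each left-hand side is a quadratic form in $(z_0,z)$, evaluated at $z_0=1$, with an integer symmetric matrix. Choose $\lambda$ and then $\rho$, both of polynomial bit length, so that these matrices are diagonally dominant with nonnegative diagonals. Each form is then a nonnegative integer combination of the squares $z_a^2$ and $(z_a\pm z_b)^2$. By binary expansion, an integer with $\beta$ bits is a sum of at most $2\beta$ squares of powers of two. So each left-hand side is an explicit sum of squares of integer affine functions. Division by $\rho^2$ gives \eqref{S} with $q=2\kappa+3$.

Apply Proposition~\ref{red} with $h=1$. The resulting system has $2\kappa+5$ cones. If this is less than $k$, add the inactive constraint $1\in\Q_1$. The length of the instance and the time to construct it are $O((\kappa\nu P)^{c_0})$ for an absolute constant $c_0$. If $ck\ge1$, an algorithm with running time $O(N^{ck})$ would therefore decide Subset Sum in time $2^{8c_0c\nu}$ times a polynomial in $\nu$. For $c<\gamma/(8c_0)$, this contradicts Fact~\ref{subset}.
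\end{proof}

The last example shows why polyhedral cones have to be counted in $k$.

\begin{Example}\label{part}
Given positive integers $a_1,\dots,a_p$, consider \eqref{model} in the variables $(y,z)$, with the constraints $(y,z_i)\in\Q_2$ and with $s=\sum_ia_iz_i$. The point $y=1/4$, $z_i=-1/8$ is a Slater point, and \eqref{private} holds. The points of $Z$ with $y=1$ are the sign vectors $z\in\{-1,1\}^p$. Near each of them, $Z$ is a line through the origin. By Lemma~\ref{key}, CRCQ fails at $0$ exactly when $\sum_ia_iz_i=0$ for some sign vector. This is the NP-complete Partition problem. Since $\Q_2$ is linearly isomorphic to $\R^2_+$, deciding CRCQ is coNP-hard for one cone $\Q_3$ together with linear inequalities.
\end{Example}

\section{Matching Upper Bounds}

The conditions in Theorems~\ref{fcr} and~\ref{closed} involve many variables but only $O(k)$ quadratic relations. We use the perturbation and kernel parametrization of Grigoriev and Pasechnik \cite{GP05} to exploit this. We give a full proof because we need both parameters and a limit $\varepsilon\downarrow0$, while keeping the exponent linear.

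\begin{Lemma}\label{few}
Let $f_1,\dots,f_K$ be rational polynomials in $(\alpha,X)\in\R^K\times\R^\nu$, of degree at most four in $\alpha$ and at most two in $X$. Let $N\ge K+\nu$ bound their total bit length. The following statement can be decided in time $N^{O(K)}$:
\begin{equation}\label{star}
\text{for every $\varepsilon>0$, the system $f_1=\dots=f_K=0$ has a solution with $\alpha_1^2\le\varepsilon$.}
\end{equation}
\end{Lemma}

\begin{proof}
Homogenize in $X$ with a new variable $X_0$, and add the equation $X_0^2=1$. This does not affect \eqref{star}. After increasing $K$ and $\nu$ by one, the system reads
\begin{equation}\label{hom}
\la X,S_i(\alpha)X\ra=\beta_i,\qquad i=1,\dots,K,
\end{equation}
with symmetric matrices $S_i(\alpha)$ and constants $\beta_i$. Put $S_0:=0$, $D:=\operatorname{diag}(1,2,\dots,\nu)$ and
\[
W(\alpha,t,\mu):=\sum_{i=0}^K\mu_i\big(S_i(\alpha)+tD^i\big).
\]

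{\it Step 1: for fixed $\alpha$ and all but finitely many $t$, we have $\dim\ker W(\alpha,t,\mu)\le K$ for every $\mu\ne0$.} In the product $\mathbb P^1\times\mathbb P^K$ of complex projective spaces, consider the pairs $((t_0:t_1),\mu)$ for which $\sum_i\mu_i(t_0S_i(\alpha)+t_1D^i)$ has corank greater than $K$. They form a Zariski closed set, so their projection to $\mathbb P^1$ is Zariski closed. This projection misses $(0:1)$, since a nonzero polynomial of degree at most $K$ has at most $K$ roots among $1,\dots,\nu$. It is therefore finite.

{\it Step 2: parametrizing the kernels.} Let $J\subset\{1,\dots,\nu\}$ have a complement $J'$ with at most $K$ elements. For $\xi\in\R^{J'}$, define the polynomial mapping $X^J=X^J(\alpha,t,\mu,\xi)$ by
\[
(X^J)_{J'}:=\det(W_{JJ})\,\xi,\qquad(X^J)_J:=-\operatorname{adj}(W_{JJ})\,W_{JJ'}\,\xi.
\]
The empty determinant is $1$. A symmetric matrix has a nonsingular principal submatrix whose order equals its rank. So if $\dim\ker W\le K$, every vector of $\ker W$ equals $X^J$ for some such $J$ and some $\xi$.

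Let $\Sigma_J$ be the sentence
\[
\begin{gathered}
\forall\varepsilon>0\ \ \exists R\ \ \forall\eta>0\ \ \exists(\alpha,t,\mu,\xi):\\
\alpha_1^2\le\varepsilon,\qquad\|\alpha\|^2+\|X^J\|^2\le R,\qquad\sum_{i=1}^K\big(\la X^J,S_i(\alpha)X^J\ra-\beta_i\big)^2\le\eta.
\end{gathered}
\]

{\it Step 3: \eqref{star} holds if and only if some $\Sigma_J$ is true.} If $\Sigma_J$ is true, fix $\varepsilon$ and the corresponding $R$, and let $\eta\downarrow0$. Compactness gives a solution of \eqref{hom} with $\alpha_1^2\le\varepsilon$.

Conversely, assume \eqref{star}. Given $\varepsilon$, take a solution $(\alpha,\bar X)$ of \eqref{hom} with $\alpha_1^2\le\varepsilon$, and put $R:=\|\alpha\|^2+\|\bar X\|^2$. For $t>0$ outside the finite set of Step 1, let $X(t)$ minimize $t\|X\|^2$ subject to
\[
\la X,(S_i(\alpha)+tD^i)X\ra=\la\bar X,(S_i(\alpha)+tD^i)\bar X\ra,\qquad i=1,\dots,K.
\]
The Fritz John conditions give $\mu\ne0$ with $W(\alpha,t,\mu)X(t)=0$. By Steps 1 and 2, $X(t)=X^J(\alpha,t,\mu,\xi)$ for some $J$ and $\xi$. Moreover $\|X(t)\|\le\|\bar X\|$, so the residual of $X(t)$ in \eqref{hom} tends to zero with $t$.

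There are finitely many sets $J$. One of them occurs along a sequence $t\downarrow0$, and it serves for all $\eta$ at the given $\varepsilon$. Likewise, one set serves along a sequence $\varepsilon\downarrow0$, and hence for all $\varepsilon$. For this set, $\Sigma_J$ is true.

{\it Step 4: running time.} There are at most $(\nu+1)^K$ sets $J$. The polynomials in $\Sigma_J$ have $O(K)$ variables, degree $O(\nu)$ and coefficients of bit length $N^{O(1)}$. They can be computed by interpolation in time $N^{O(K)}$. Each $\Sigma_J$ involves five polynomials and four quantifier blocks, of sizes $1$, $1$, $1$ and $O(K)$. By Fact~\ref{ren}$(i)$, it can be decided in time $N^{O(K)}$.
\end{proof}

No Slater point is assumed in the next theorem.

\begin{Theorem}\label{upper}
Consider the problem of deciding CRCQ at a rational feasible point of a rational system \eqref{sys}.
\begin{itemize}
\item[$(i)$] It can be solved in time $N^{O(k)}$, whatever the dimensions $n,m_1,\dots,m_k$.
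\item[$(ii)$] With $k$ unrestricted, it is $\forall\R$-complete.
\end{itemize}
\end{Theorem}

\begin{proof}
A {\it witness} is a tuple that satisfies the conditions of Theorem~\ref{fcr} or of Theorem~\ref{closed}, apart from the inequality involving $\varepsilon$. Its {\it defect} is $\|x-\bar x\|^2+\|x'-\bar x\|^2$ or $\|M^*w\|^2$, respectively. By those theorems, CRCQ fails if and only if there are witnesses with arbitrarily small defect. We write both kinds of witness in polynomial form.

{\it Case 1: witnesses from Theorem~\ref{fcr}.} Let $X:=(x,x',d,(w_i)_{i\in I_0})$. For each $i\in I_B$, use scalars $w_i,a_i,a_i'$ subject to
\[
a_i\ge0,\qquad a_i'\ge0,\qquad a_i^2\|g_i(x)_r\|^2=1,\qquad(a_i')^2\|g_i(x')_r\|^2=1.
\]
These conditions force $x,x'\in U_0$. For $i\in I_B$ they give
\[
\nabla\G_i(x)d=(A_id)_0-a_i\la g_i(x)_r,(A_id)_r\ra,
\]
which is quadratic in $X$. In the same way, $\nabla\G(x')^*w$ is affine in $X$, with coefficients of degree at most two in the scalars. We impose condition $(i)$ of Theorem~\ref{fcr} as the single equation $\|\nabla\G(x')^*w\|^2=0$. Facial orthogonality means that $w_i=0$ or $\nabla\G_i(x)d=0$ if $i\in I_B$. By \eqref{fo}, it means that $\|w_i\|^2=0$ or $[A_id]=\la A_id,w_i\ra=0$ if $i\in I_0$.

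{\it Case 2: witnesses from Theorem~\ref{closed}.} The matrix $M$ is rational, because $\|g_i(\bar x)_r\|=g_i(\bar x)_0$ for $i\in I_B$. Let $X:=(d,u,w)$. Membership of a vector $v$ in $\Q_m$, $\bdp(\Q_m)$ or $\inte(\Q_m)$ is a condition on the signs of $v_0$ and $[v]$, and $v=0$ means $\|v\|^2=0$. So each block contributes a bounded number of equations and inequalities of degree at most two in $X$.

$(i)$ Choose the kind of witness, the index $j$, and one alternative for each block. There are at most $2k\,3^k$ choices, and each gives $O(k)$ equations and inequalities. With a new scalar $b$ each time, replace $f\ge0$ by $f=b^2$ and $f>0$ by $b^2f=1$. Strict inequalities occur only in Case 2, so the degree in the scalars remains at most four. Add the equation stating that the defect equals $\alpha_1^2$, and collect all scalars in $\alpha$.

After padding with unused scalars or trivial equations, we obtain systems as in Lemma~\ref{few}, with $K=O(k)$ and length $N^{O(1)}$. CRCQ fails exactly when one of these finitely many systems satisfies \eqref{star}. The total running time is $N^{O(k)}$.

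$(ii)$ Keep the alternatives as disjunctions instead. This gives an existential formula $\Phi(\varepsilon)$, of bounded degree and length $N^{O(1)}$, stating that there is a witness with defect at most $\varepsilon$. We remove the quantifier on $\varepsilon$ by a standard device; compare \cite{BC09}.

By Fact~\ref{ren}$(ii)$ and Cauchy's bound on nonzero roots, there is a fixed polynomial $\pi$ such that the truth value of $\Phi$ is constant on $(0,\varepsilon_0]$, where $\varepsilon_0:=2^{-2^{\pi(N)}}$. Since $\Phi$ is monotone in $\varepsilon$, CRCQ fails if and only if $\Phi(\varepsilon_0)$ holds. The number $\varepsilon_0$ is obtained from $1/2$ by $\pi(N)$ squarings, each of which is one equation in a new variable. Hence failure of CRCQ is in $\exists\R$. Completeness now follows from Theorem~\ref{hard}.
\end{proof}

\section{Concluding Remarks}

The easy verifiability established in \cite{CTY26} extends, in the sense of polynomial time, to every fixed number $k$ of affine second-order cone constraints. Under ETH, the best possible exponent is of order $k$. For unrestricted $k$, recognizing a failure of CRCQ is exactly as hard as deciding whether a system of polynomial equations has a real solution. The lower bounds hold in the presence of a Slater point, so they are caused entirely by the FCR property.

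Our $\forall\R$-hardness and ETH constructions use many nonpolyhedral cones at their vertices. We have not determined the exact complexity when the number of these is bounded and the other constraints are unrestricted, although Example~\ref{part} gives coNP-hardness. It would also be useful to find sparsity patterns of the constraints under which CRCQ can be verified efficiently for unbounded $k$.

\end{document}
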